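# Loss-optimal Lipschitz diffusion models can regress to the mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory behind GenCFD (Molinaro et al.) considers solver data that are Wasserstein-close to a statistical limit with an $L$-Lipschitz denoiser. It shows that the best $L$-Lipschitz denoiser for these data is close to that of the limit, uniformly in the noise level and the dimension. We determine how much of this passes to the generated samples, for exact minimizers of the population loss and the continuous-time reverse SDE. For inputs of fixed finite dimension, a $W_2$ error $\varepsilon$ in the data leaves the sampler accurate in total variation down to noise levels of order $\varepsilon$. Below that level, the sampler can be diverted. For every $L$ above an absolute constant, we construct smooth deterministic solvers within $O(d^{-1/4}\log d)$ of the uniform law on $[-d^{-1/2},d^{-1/2}]^d$ whose diffusion model collapses to the mean. This happens at every noise floor above a prescribed, arbitrarily small value. For a limit with independent uniform modes and a Kolmogorov spectrum, the worst-case sample error, measured in probability, is $\varepsilon^{2/11+\Theta(1/L)}$ for large $L$. The solvers are constructed maps, not discretizations of a fluid equation.

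## 1 Introduction.

Turbulent flows depend so sensitively on their initial data that one computes their statistics rather than single solutions. Ensembles of numerical simulations are expensive, and deterministic neural surrogates tend to return only the ensemble mean. Molinaro et al. [1] showed experimentally that a conditional diffusion model, GenCFD, also recovers the spread and the energy spectrum.

They proposed the following explanation. Training only reaches denoisers with a moderate Lipschitz constant $L$, and these cannot follow a very sensitive solver. The joint law of the solver's input and output may nevertheless converge to a statistical limit. If the denoiser of this limit is $L$-Lipschitz, then the constrained denoiser converges to it. Their estimate depends neither on the noise level nor on the number of unknowns.

However, this estimate concerns the denoiser, evaluated on noisy samples of the limit. What a user receives is the output of the reverse SDE, which evaluates the denoiser on its own earlier outputs. Our goal is to find how far the estimate can be improved to a statement about samples. Write $\varepsilon$ for the Wasserstein error of the training data. For exact population minimizers and the continuous-time sampler, we prove four results.

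- **Accuracy down to noise level $\varepsilon$.** Under the Lipschitz hypothesis of [1], with $m$-dimensional inputs and $\varepsilon$ measured in $W_2$, the total variation error at noise level $\sigma$ is $O((Lm\varepsilon/\sigma)^{1/3})$ in every output dimension. The estimate of [1], combined with Girsanov's theorem, requires $\sigma\gg\sqrt\varepsilon$.

- **Substitution below that level.** Take an input-independent limit and a second law that is hidden by noise slightly smaller than $\varepsilon$. If their denoisers satisfy a Lipschitz compatibility condition, then some $\varepsilon$-accurate solver makes the model generate the second law.

- **Regression to the mean.** For the uniform law on a $d$-dimensional cube and $L$ above an absolute constant, the samples can collapse to the mean when $\varepsilon\approx d^{-1/4}\log d$. The condition $\varepsilon\ll d^{-1/2}$ guarantees accurate samples, and no smaller exponent does so for all $L$.

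- **The Kolmogorov exponent.** For independent uniform modes with a $-5/3$ spectrum, the best convergence exponent valid for all $L$ is $2/11$. The correction at large finite $L$ has order $1/L$.

The hypotheses and the conclusion of the estimate in [1] hold in all of our examples.

## 2 Problem formulation and setup

A solver $S$ maps an input $y\in\mathbb R^m$, called $\bar u$ in [1], to an output $u\in\mathbb R^d$. For a random input, $\mu^S$ denotes the law of $(S(y),y)$. More generally, let $\nu$ be a compactly supported training law. Let $\mu$ be the statistical limit, with input marginal $\bar\mu$. A subscript $\sigma$ on a law means that $u$ is replaced by $u+\sigma Z$, with $Z$ an independent standard Gaussian.

The denoising loss is
$$
\mathcal J_\nu(D,\sigma)=\mathbb E_{(u,y)\sim\nu}\,|D(u+\sigma Z;y)-u|^2. \tag{1}
$$
Its unconstrained minimizer is the Bayes denoiser $D^\nu_\sigma(x;y)=\mathbb E[u\mid u+\sigma Z=x,\,y]$. Following [1], the trained denoiser $\widehat D_\sigma$ minimizes (1) over maps that are $L$-Lipschitz in $(x,y)$, where $L\ge1$. Projection onto a ball containing the outputs does not increase the loss. We therefore take $\widehat D$ with values in such a ball, and measurable in $\sigma$.

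The estimate in question [1, SI, "Main results"] reads as follows. If the outputs are bounded by $M$ and $D^\mu_\sigma$ is $L$-Lipschitz for all $\sigma$, then
$$
\sup_{\sigma>0}\ \mathbb E_{\mu_\sigma}|\widehat D_\sigma-D^\mu_\sigma|^2\le C_M\,L\,W_1(\nu,\mu). \tag{2}
$$

We write the variance-exploding reverse SDE of [1] in the variables $t=\sigma^{-2}$ and $\widehat\theta_t=t\widehat X_\sigma$, as in [14]:
$$
d\widehat\theta_t=\widehat D_{t^{-1/2}}(\widehat\theta_t/t;\,y)\,dt+dW_t,\qquad \widehat\theta_0=0,\qquad y\sim\bar\mu. \tag{3}
$$
The drift is bounded, so the solution exists and is unique in law. Starting instead from $\mathcal N(0,\sigma_{\max}^2I)$ changes the law by at most $M/(2\sigma_{\max})$ in total variation. The sampler stops at a *noise floor* $\sigma$ and returns
$$\widehat u_\sigma=\widehat D_\sigma(\widehat X_\sigma;y).$$

For $\delta\in(0,1)$, we measure its error by
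$$
\mathcal E_\delta(\sigma)=\inf\Big\{e:\ \mathbb P\big(|(\widehat u_\sigma,y)-(u^*,y^*)|>e\big)\le\delta\ \text{ for some coupling with }(u^*,y^*)\sim\mu\Big\}. \tag{4}
$$
The $W_1$ error of the samples is at least $\delta\,\mathcal E_\delta(\sigma)$, so our lower bounds also hold in $W_1$.

## 3 Theory

How can an optimal denoiser, trained on almost perfect data, generate the wrong flow? We give a heuristic summary here. Statements and proofs are in the Supplementary Information (SI).

The reason is that *an insensitive network can check a detail that it cannot predict*. Suppose that one output coordinate has size $\varepsilon$ and oscillates rapidly with the input. At high noise, the network cannot follow this oscillation. The sampler therefore draws the coordinate almost independently of the input. This is the mechanism identified in [1], and so far the error is only $O(\varepsilon)$.

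At lower noise, the network can read the coordinate from the noisy sample and see that it does not match the input. If the training data contain a tiny fraction of mismatched samples, the optimal denoiser now imitates those samples. A branch of training probability $\varepsilon^{100}$ can thus receive almost all of the generated mass.

There are two restrictions. The rare branch must look like the main one at the noise level where the mismatch becomes visible. The two branches must also separate slowly enough for one Lipschitz map to denoise both. In high dimension, these conditions leave a lot of room. A field of unit energy spread over $d$ modes is indistinguishable from zero at noise levels $\sigma\gg d^{-1/4}$. Two laws that differ only in correlations of order $k$ can stay indistinguishable down to $\sigma\approx d^{-1/2+1/(2k)}$, and a Lipschitz constant of order $k$ handles both.

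Conversely, we show that the sampler cannot be diverted while $\sigma\gg\varepsilon$. In the worst case, an error $\varepsilon$ in the *whole field* therefore acts like white noise of size $\varepsilon$ in *every mode*. A Kolmogorov mode of wavenumber $\kappa$ has amplitude $\kappa^{-11/6}$, so such noise hides the modes beyond $\kappa=\varepsilon^{-6/11}$. Together, these modes have norm $\kappa^{-1/3}=\varepsilon^{2/11}$.

## 4 Concluding remarks

For $L$ above an absolute constant, the dimension-free estimate (2) has no dimension-free counterpart for samples. The failure comes from the Lipschitz constraint itself, since the unconstrained denoiser reproduces the solver exactly. Nor does a larger finite $L$ necessarily help. In our Kolmogorov model, the worst-case error is $O(\varepsilon\log(1/\varepsilon))$ at $L=1$, but close to $\varepsilon^{2/11}$ for large $L$.

Several earlier works bound the sampling error in terms of a *given* score error, by Girsanov's theorem [2], by Gronwall estimates [3, 4], or by adjoint methods [5]. We use the first two techniques. The estimates in [3] also allow corrupted data. Luo et al. [7] obtain minimax relative entropy bounds under distribution shift, at a positive noise level. For generative PDE solvers, Armegioiu [6] propagates a given one-step error through rollouts. Our upper bounds start from the distance between joint input-output laws. The conditional training laws may be Dirac masses, far from those of the limit.

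The closest negative results are those of Montanari and Vu [8] and Zhou [9]. In [8], efficient near-optimal drifts sample incorrectly in the presence of an information-computation gap. In [9], specially chosen accurate scores destabilize a discretized sampler on rare events. Here the denoiser is the exact constrained minimizer, the SDE is solved exactly, the limit is log-concave, and the failure has probability close to one.

The rare branch resembles a backdoor [10], except that the sampler produces its own trigger. It is also related to compounding errors in imitation learning [11]. Lemma 6.8 adapts the idea of chaining mutual information [12]. That matching moments hide a difference under Gaussian smoothing is classical; see [13].

Our results do not dispute the experiments in [1], and we do not claim that a Navier–Stokes solver contains such a rare branch. They show that an explanation of spectral accuracy needs more than Wasserstein convergence and a Lipschitz limiting denoiser. Our upper bounds use $W_2$ and depend on the input dimension, whereas (2) uses $W_1$ and does not. The exact exponent for a fixed $L>1$ remains open.

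---

# Supplementary Information

## 5 Methods

### 5.1 Standard Tools

We suppress the noise level in denoisers and losses when it is clear, and always use $t=\sigma^{-2}$. For a random process $F$, set $\|F\|_T^2=\int_0^T\mathbb E|F_t|^2dt$.

**The observation process.** Let $u$ be bounded, let $\xi$ be any random variable, and let $B$ be a Brownian motion independent of both. Put
$$\theta_t=tu+B_t,\qquad x_t=\theta_t/t,\qquad M_t=\mathbb E[u\mid x_t,\xi].$$
The innovation theorem and Girsanov's theorem [15] give the following.

**(G)** The process $\theta_t-\int_0^tM_s\,ds$ is a Brownian motion in the filtration of $(\xi,\theta)$. Let $G$ be a bounded measurable drift. On $[0,T]$, the relative entropy of the law of $(\xi,\theta)$ with respect to that of the sampler with drift $G(\cdot\,;\xi)$ equals $\frac12\|M-G(x;\xi)\|_T^2$. By Pinsker's inequality, their total variation distance is at most $\frac12\|M-G(x;\xi)\|_T$. The same holds on $[T_1,T]$ when the laws agree at time $T_1$.

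Given $\theta_T$, the observation path is a Brownian bridge, whatever the law of $u$. Hence the relative entropy and total variation between two observation processes equal those between their time-$T$ laws. In particular, for discrete $\xi'$,
$$
\big\|\mathbb E[u\mid x,\xi,\xi']-M\big\|_T^2=2I(\xi';x_T\mid\xi)\le2H(\xi'\mid\xi). \tag{5}
$$

**Bayes denoisers.** For a law $\pi$ we have $D_\sigma(x)=x+\sigma^2\nabla\log\pi_\sigma(x)$ and $\nabla D_\sigma=\sigma^{-2}\operatorname{Cov}(u\mid x)$. If $\pi$ is log-concave, the Brascamp–Lieb inequality [16] gives $\operatorname{Cov}(u\mid x)\le\sigma^2I$. Thus $D_\sigma$ is $1$-Lipschitz.

**Other inequalities.** Kirszbraun's theorem extends a Lipschitz map from a subset of a Euclidean space, with values in another, without increasing its constant. An $A$-Lipschitz function of a standard Gaussian vector exceeds its mean by $A\sqrt{2\Lambda}$ with probability at most $e^{-\Lambda}$. We also use Hoeffding's inequality and the entropy inequality $\mathbb E_Pf\le \mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$.

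### 5.2 Details on the Toy Models

Both models have a scalar input, uniform on $[0,1]$, and an output $u=(z,w)\in\mathbb R\times\mathbb R^d$. The limit is
$$
\mu=\delta_0\otimes\pi\otimes\mathcal U[0,1],\qquad \pi=\bigotimes_{j=1}^d\mathcal U[-b_j,b_j],\qquad b_j>0,\qquad\sum_j b_j^2\le1.
$$
Thus $z$ vanishes in the limit. Each $w_j$ is a scaled copy of the uniform limit in the first toy model of [1]. The Bayes denoiser of $\mu$ is $1$-Lipschitz and does not depend on the input.

**Toy Model A (flat spectrum).** Take $b_j=d^{-1/2}$. Then $|w|^2$ concentrates at $1/3$.

**Toy Model B (Kolmogorov spectrum).** Let $1/\Delta$ be a power of two and $d=\Delta^{-3}-1$. For dyadic $\kappa<1/\Delta$, the shell of wavenumber $\kappa$ consists of the $7\kappa^3$ indices $\kappa^3\le j<8\kappa^3$. On this shell, $b_j=\kappa^{-11/6}/5$. Its energy is proportional to $\kappa^{-2/3}$, as for a $-5/3$ spectrum in three dimensions.

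## 6 Detailed Theory

### 6.1 Main results

**Accuracy above the data error.** Let $R(\sigma)=\mathcal J_\mu(D^\mu_\sigma,\sigma)^{1/2}$. Comparison with the identity map gives $R(\sigma)\le\sigma\sqrt d$.

**Hypothesis 6.1.** The laws $\mu,\nu$ on $\mathbb R^d\times\mathbb R^m$ have compact support, $W_2(\mu,\nu)\le\varepsilon$, and $D^\mu_\sigma$ is $L$-Lipschitz for every $\sigma>0$.

**Theorem 6.2.** *Under Hypothesis 6.1, for every $\sigma>0$,*
$$
\mathrm{TV}\big(\operatorname{Law}(\widehat X_\sigma,y),\mu_\sigma\big)\le C\,(Lm\varepsilon/\sigma)^{1/3},
$$
*with an absolute constant $C$. If the right-hand side is at most $\delta/2$, then*
$$\mathcal E_\delta(\sigma)\le\sqrt{2/\delta}\,\big(R(\sigma)+2(L+1)\varepsilon\big).$$

For fixed $L$, one gains a little by running the sampler further.

**Proposition 6.3.** *Assume Hypothesis 6.1 and that $u$ and $y$ are independent under $\mu$. For $0<\sigma\le\varepsilon$,*
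$$
\mathcal E_\delta(\sigma)\le C(L,m,\delta)\Big[R(\sigma)+\varepsilon\,(\varepsilon/\sigma)^{2(L-1)}\log(2\varepsilon/\sigma)\Big].
$$

**Substitution below the data error.** The next definition expresses the two restrictions from Section 3.

**Definition 6.4.** Let $\pi,\pi'$ be laws on the unit ball of $\mathbb R^d$. Suppose that their Bayes denoisers $D_\sigma,D'_\sigma$ are $1$-Lipschitz and $K$-Lipschitz, respectively, for all $\sigma$. We call $\pi'$ a *$(K,h,\omega)$-substitute* for $\pi$ if:

1. $\mathbb E_{\pi'_\sigma}|D_\sigma-D'_\sigma|^2\le h^2$ for all $\sigma\ge h$.
2. For every $\sigma>0$ there are sets $G,G'$ with $\pi_\sigma(G)\ge1-\omega$ and $\pi'_\sigma(G')\ge1-\omega$ such that
$$
|D_\sigma(x)-D'_\sigma(x')|\le K|x-x'|+h\qquad(x\in G,\ x'\in G'). \tag{6}
$$

Both conditions persist when $h$ or $\omega$ is increased.

**Theorem 6.5.** *Let $K\ge1$, $L\ge K+3$, $2\le r<\infty$ and $\delta\in(0,1)$. There are $c,C,\varepsilon_0>0$, depending only on $L,r,\delta$, with the following property. Let $\varepsilon\le\varepsilon_0$, and let $\pi'$ be a $(K,h,\omega)$-substitute for $\pi$, where*
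$$
h=\frac{c\,\varepsilon}{\sqrt{\log(d/\varepsilon)}},\qquad\omega=(\varepsilon/d)^{2r+10}.
$$
*Put $\mu=\delta_0\otimes\pi\otimes\mathcal U[0,1]$. For every $\sigma_0>0$ there is a smooth $S:[0,1]\to\mathbb R^{1+d}$, with $|S|\le2$ and $W_r(\mu^S,\mu)\le\varepsilon$, such that the following holds.*

*For each $\sigma\ge\sigma_0$, the model trained on $\mu^S$ can be coupled with $x'\sim\pi'_\sigma$, independent of $y$, so that with probability at least $1-\delta$,*
$$
\widehat X^w_\sigma=x'\qquad\text{and}\qquad|\widehat u_\sigma-(0,D'_\sigma(x'))|\le C\varepsilon. \tag{7}
$$

The superscript $w$ selects the last $d$ coordinates. Thus the trained model behaves like the exact diffusion model for $\pi'$.

### 6.2 Toy Model A: Illustrating Regression to the Mean

In this subsection and the next, $L_0$ is an absolute constant. We fix $L\ge1$, $2\le r<\infty$ and $\delta\in(0,1)$, and other constants may depend on these. Each lower bound holds for any prescribed $\sigma_0>0$. Only the solver depends on $\sigma_0$, and it is smooth.

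**Proposition 6.6.** *In Toy Model A, the following hold for large $d$.*

*(a) At the noise floor $\sigma=C\varepsilon$, every training law with $W_2(\nu,\mu)\le\varepsilon$ has $\mathcal E_\delta(\sigma)\le C'\sqrt d\,\varepsilon$.*

*(b) If $L\ge L_0$, there is a solver with $W_r(\mu^S,\mu)\le Cd^{-1/4}\log d$ such that*
$$
\mathbb P\big(|\widehat u_\sigma|\le C'd^{-1/4}\log d\big)\ge1-\delta\qquad\text{for every }\sigma\ge\sigma_0.
$$

*(c) If $k\ge2$ is an integer and $L\ge L_0k$, there is a solver with $W_r(\mu^S,\mu)\le d^{-1/2+1/(2k)}\log^2d$ such that $\mathcal E_\delta(\sigma)\ge c_k>0$ for every $\sigma\ge\sigma_0$.*

On a three-dimensional grid, $d\asymp\Delta^{-3}$. Part (c) with $k=4$ then shows that, for $L\ge4L_0$, even the rate $O(\Delta)$ of the first toy model in [1] does not ensure convergence of the samples.

### 6.3 Toy Model B: Illustrating the Loss of Spectral Accuracy

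**Proposition 6.7.** *In Toy Model B, fix $\gamma\in(0,1]$ and put $\varepsilon=\Delta^\gamma$. The following hold for small $\Delta$.*

*(a) There is a noise floor $\sigma=\sigma(\varepsilon,L)$ such that every training law with $W_2(\nu,\mu)\le\varepsilon$ has*
$$
\mathcal E_\delta(\sigma)\le C\,\varepsilon^{\frac{2L-1}{11L-10}}\log(1/\varepsilon).
$$

*(b) If $k\ge2$ is an integer and $L\ge L_0k$, there is a solver with $W_r(\mu^S,\mu)\le\varepsilon$ such that*
$$
\mathcal E_\delta(\sigma)\ge c\,\varepsilon^{\frac{2k}{11k-9}}\big/\log(1/\varepsilon)\qquad\text{for every }\sigma\ge\sigma_0.
$$

*(c) Let $\kappa_*=\varepsilon^{-12/13}\log(1/\varepsilon)$. If $L\ge L_0$, there is a solver with $W_r(\mu^S,\mu)\le\varepsilon$ such that, for each $\sigma\ge\sigma_0$, the energy of $\widehat u_\sigma$ in the shells $\kappa\ge\kappa_*$ is at most $C\varepsilon^2$ with probability at least $1-\delta$. The limit has mean energy $\asymp\kappa_*^{-2/3}\gg\varepsilon^2$ in these shells.*

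Take $k=\lfloor L/L_0\rfloor$. For $L\ge2L_0$, the exponent of the worst-case error $\inf_\sigma\sup_S\mathcal E_\delta(\sigma)$ then lies between
$$
\frac2{11}+\frac9{11(11L-10)}\qquad\text{and}\qquad\frac2{11}+\frac{18}{11(11k-9)}.
$$
Both are $2/11+\Theta(1/L)$.

### 6.4 Mathematical Derivation

#### 6.4.1 Proofs of Theorem 6.2 and Proposition 6.3

Couple $(u,y)\sim\nu$ and $(u^*,y^*)\sim\mu$ optimally for $W_2$. For $h>0$, put $y'=y+hZ'$, with $Z'$ an independent standard Gaussian in $\mathbb R^m$. Let $\theta_t,x_t$ be the observation process of $u$, and put $M_t=\mathbb E[u\mid x_t,y']$.

The first lemma says that a Lipschitz map gains little from knowing $y$ rather than $y'$.

**Lemma 6.8.** *For every bounded measurable family $G_t$ of $L$-Lipschitz maps,*
$$
\Big|\int_0^T\mathbb E\langle G_t(x_t;y),u-M_t\rangle\,dt\Big|\le CLmh\sqrt T.
$$

*Proof.* For $n\ge0$, let $\xi_n=\lfloor2^nZ'\rfloor$ coordinatewise, and let $y_n=y'-h2^{-n}\xi_n$. Let $\xi_{-1}$ be constant and $y_{-1}=y'$. Then $\|y-y_n\|_{L^2}\le h\sqrt m\,2^{-n}$.

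The variables $M^n_t=\mathbb E[u\mid x_t,y',\xi_n]$ form a bounded martingale in $n$. It starts at $M_t$ and converges to $\mathbb E[u\mid x_t,y',y]$. Since $G_t(x_t;y_n)$ is orthogonal to $M_t^{n+1}-M_t^n$,
$$
\mathbb E\langle G_t(x_t;y),u-M_t\rangle=\sum_{n\ge-1}\mathbb E\big\langle G_t(x_t;y)-G_t(x_t;y_n),\,M^{n+1}_t-M^n_t\big\rangle.
$$
By (5), $\|M^{n+1}-M^n\|_T^2\le2H(\xi_{n+1}\mid\xi_n)\le Cm$. The other factor has $\|\cdot\|_T$-norm at most $Lh\sqrt{mT}\,2^{-n}$. Apply Cauchy–Schwarz and sum over $n$. ∎

*Proof of Theorem 6.2.* We may take $D^\mu$ bounded. For any map $G$,
$$
\mathcal J_\nu(G)=\mathbb E|G(x_t;y)-M_t|^2+\mathbb E|M_t-u|^2-2\,\mathbb E\langle G(x_t;y),u-M_t\rangle.
$$
Since $\mathcal J_\nu(\widehat D)\le\mathcal J_\nu(D^\mu)$, Lemma 6.8 gives
$$
\|\widehat D(x;y)-M\|_T^2\le\|D^\mu(x;y)-M\|_T^2+CLmh\sqrt T. \tag{8}
$$

Let $\mu^h$ be the law of $(u^*,y^*+hZ')$, and let $D^h$ be its Bayes denoiser. By convexity of relative entropy, for $t\le T$,
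$$
\mathrm{KL}\big(\operatorname{Law}(x_t,y')\,\|\,\mu^h_{t^{-1/2}}\big)\le\Gamma:=\tfrac12\varepsilon^2\max(T,h^{-2}).
$$
Hence (G) and the chain rule give
$$
\|D^h(x;y')-M\|_T^2\le2\Gamma. \tag{9}
$$

We next compare $D^h$ with $D^\mu$. The value $D^h(x;v)$ is the conditional mean of $D^\mu(x;y^*)$ given $u^*+B_t/t=x$ and $y^*+hZ'=v$. Therefore
$$|D^h(x;v)-D^\mu(x;v)|\le Lh\,f(x,v),$$
where $f$ is the corresponding conditional mean of $|Z'|$. By Jensen's inequality, $e^{f^2/4}$ has mean at most $2^{m/2}$ under $\mu^h_{t^{-1/2}}$. The entropy inequality gives $\mathbb Ef(x_t,y')^2\le4\Gamma+2m$. Thus
$$
\|D^\mu(x;y')-M\|_T\le\sqrt{2\Gamma}+Lh\sqrt{T(4\Gamma+2m)}. \tag{10}
$$

Draw $\tilde y$ from the conditional law of $y^*$ given $y'$, using fresh randomness. Then $\tilde y\sim\bar\mu$ and $M_t=\mathbb E[u\mid x_t,y',\tilde y]$. The $L^2$ distances among $y,y',\tilde y$ are at most $\varrho:=\varepsilon+2h\sqrt m$.

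Set $\eta=(Lm\varepsilon/\sigma)^{1/3}$. We may assume $\eta\le1$. Take $T=\sigma^{-2}$ and $h=\varepsilon/\eta$. Then
$$
\varepsilon\le h\le\sigma,\qquad Lmh\sqrt T=\eta^2,\qquad\Gamma=\eta^2/2,\qquad L\varrho\sqrt T\le3\eta^2.
$$
By (8) and (10), both $\|D^\mu(x;\tilde y)-M\|_T$ and $\|\widehat D(x;\tilde y)-M\|_T$ are at most $C\eta$. Apply (G) with $\xi=(y',\tilde y)$. The samplers with drifts $D^\mu$ and $\widehat D$ are both within $C\eta$ of $(\tilde y,\theta)$ in total variation on $[0,T]$. The first of them generates $\mu_\sigma$. This proves the first claim.

For an $L$-Lipschitz map $G$, the optimal coupling gives
$$|\mathcal J_\mu(G)^{1/2}-\mathcal J_\nu(G)^{1/2}|\le(L+1)\varepsilon.$$
Consequently,
$$
\mathcal J_\nu(\widehat D)^{1/2}\le R(\sigma)+(L+1)\varepsilon,\qquad\mathcal J_\mu(\widehat D)^{1/2}\le R(\sigma)+2(L+1)\varepsilon. \tag{11}
$$
The second claim follows from a maximal coupling and Chebyshev's inequality. ∎

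*Proof of Proposition 6.3.* Constants now depend on $L,m,\delta$. In the preceding proof, fix $\eta=\eta(\delta)\le1$ so that the sampler is within $\delta/2$ of $(\tilde y,\theta)$ up to time $T_1=(Lm\varepsilon/\eta^3)^{-2}$. Keep $h=\varepsilon/\eta$.

By independence, we can take $D^h=D^\mu$, with no dependence on the input. Put $e_t=\|\widehat D(x_t;\tilde y)-M_t\|_{L^2}$. Since $\varepsilon\sqrt{T_1}$ is a positive constant, (8) and (9) give
$$
\int_0^Te_t^2\,dt\le C\varepsilon^2T\qquad\text{for all }T\ge T_1.
$$
In particular, $\int_t^{2t}e_s\,ds\le C\varepsilon t$ for $t\ge T_1$.

Let $\tilde\theta=\theta$ up to time $T_1$. Afterwards, let $\tilde\theta$ solve (3) with input $\tilde y$, driven by the Brownian motion from (G). The law of $(\tilde y,\tilde\theta)$ is within $\delta/2$ of that of the actual sampler. The drift is $L/t$-Lipschitz in $\theta$. For $T=\sigma^{-2}\ge T_1$, Gronwall's inequality and a dyadic decomposition give
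$$
\|\tilde\theta_T-\theta_T\|_{L^2}\le\int_{T_1}^T(T/t)^Le_t\,dt\le C\varepsilon T\,(T/T_1)^{L-1}\log(2T/T_1).
$$
Moreover,
$$
\|\widehat D(\tilde\theta_T/T;\tilde y)-u^*\|_{L^2}\le\frac LT\|\tilde\theta_T-\theta_T\|_{L^2}+L\varrho+\mathcal J_\nu(\widehat D)^{1/2}+\varepsilon,
$$
and $\|\tilde y-y^*\|_{L^2}\le C\varepsilon$. Conclude by (11) and Chebyshev's inequality. ∎

#### 6.4.2 Proof of Theorem 6.5

We first build a training law $\nu$ with random outputs, and replace it by a smooth solver at the end.

**Parameters.** Choose an integer $q\ge4$ large in terms of $\delta$. Then choose $\eta\in(0,1)$ small in terms of $q$ and $\delta$. Put
$$
a=\varepsilon/4,\qquad p=a^r,\qquad g=a/q^2,\qquad\sigma_1=\frac{g}{\sqrt{32(2r+11)\log(d/\varepsilon)}}.
$$
Increase $h$ by a factor of at most two so that $1/(qh)$ is an integer. For $c$ small enough,
$$\beta:=Lqh\le\eta\sigma_1.$$
In particular, $h\le\eta\sigma_1\le g/4$. We choose $\varepsilon_0$ last. We may assume that $\sigma_0\le\sigma_1$, and we write $T_1=\sigma_1^{-2}$.

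**The training law.** Consider the intervals
$$I_j=\frac aq\,[\,j,\ j+1-1/q\,],\qquad j=0,\dots,q-1.$$
They lie in $[0,a]$ and are separated by gaps of length $g$. Give the input $y$ the label $i(y)=\lfloor y/h\rfloor\bmod q$. The labels repeat over *periods* of length $qh$.

Draw $y$ uniformly, and independently choose one of two branches.

- The *regular* branch has probability $1-p$. It takes $j=i(y)$ and $w\sim\pi$.
- The *exceptional* branch has probability $p$. It takes $j$ uniform among the residues other than $i(y)$ and $i(y)\pm1$, and $w\sim\pi'$.

In both cases $z$ is uniform on $I_j$, and $w$ is independent of $(z,y)$ given the branch. Let $\nu$ be the law of $(u,y)$, with $u=(z,w)$. Let $\nu^{\rm e}$ be its law on the exceptional branch. Then
$$W_r(\nu,\mu)\le a+2p^{1/r}=3a.$$

Let $\lambda$ be the uniform law on $\bigcup_jI_j$. Under $\nu$, the output has law $\lambda\otimes((1-p)\pi+p\pi')$ and is independent of the period containing $y$. Also, $\nu^{\rm e}$ is $\lambda\otimes\pi'\otimes\mathcal U[0,1]$ conditioned on an event of probability $1-3/q$. Finally, Definition 6.4(1) and (G) give
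$$
\mathrm{KL}(\pi'_\sigma\|\pi_\sigma)\le\eta^2/2,\qquad\mathrm{TV}(\pi'_\sigma,\pi_\sigma)\le\eta/2\qquad(\sigma\ge\sigma_1). \tag{12}
$$

In Steps 1–3, $\widehat D$ is any measurable family of $L$-Lipschitz maps, bounded by $2$, such that
$$
\mathcal J_\nu(\widehat D_\sigma,\sigma)\le\inf_{\operatorname{Lip}F\le L}\mathcal J_\nu(F,\sigma)+\tau\quad\text{for all }\sigma,\qquad\tau:=\omega\sigma_0^2. \tag{13}
$$

**Step 1: At high noise, the sampler enters the exceptional branch.** Let $x_t$ be the observation process under $\nu$. Put $M_t=\mathbb E[u\mid x_t,y]$ and $\overline M_t=\mathbb E[u\mid x_t]$. The conditional law of $u$ depends on $y$ only through its label. So (5) gives $\|M-\overline M\|_{T_1}^2\le2\log q$.

Let $y^\circ$ be the left endpoint of the period of $y$. It is independent of $(u,x_t)$, so
$$
\mathbb E\langle\widehat D(x_t;y),u-\overline M_t\rangle=\mathbb E\big\langle\widehat D(x_t;y)-\widehat D(x_t;y^\circ),\,M_t-\overline M_t\big\rangle.
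$$
The first factor on the right is bounded by $\beta$. The integral over $[0,T_1]$ therefore has absolute value at most $\eta\sqrt{2\log q}$.

Compare $\widehat D$ with the Bayes denoiser $D^\circ$ of $\mathcal U[0,a]\otimes\pi$. This map is $1$-Lipschitz and does not depend on $y$, so it is orthogonal to $u-\overline M_t$. By (G), convexity and (12),
$$
\|D^\circ(x)-\overline M\|_{T_1}^2\le2\log\frac q{q-1}+\eta^2.
$$
Expanding both losses in (13) around $\overline M_t$ yields
$$
\|\widehat D(x;y)-\overline M\|_{T_1}^2\le A:=2\log\frac q{q-1}+\eta^2+3\eta\sqrt{\log q}+\omega.
$$

Resample $y$ uniformly within its period, and call the result $\tilde y$. It is uniform on $[0,1]$ and independent of the output, the branch and the noise. Replacing $y$ by $\tilde y$ changes $\widehat D$ by at most $\beta$. Apply (G) with $\xi=\tilde y$, and then use (12) and the description of $\nu^{\rm e}$. On $[0,T_1]$, the sampler and the observation process of $\nu^{\rm e}$, each taken jointly with its input, have total variation distance at most
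$$
\tfrac12(\sqrt A+\eta)+\eta/2+3/q\le\delta/4. \tag{14}
$$
The last inequality determines our choices of $q$ and $\eta$, and holds for small $\varepsilon_0$.

**Step 2: At low noise, the sampler follows that branch.** Fix $\sigma\le\sigma_1$. We construct one $L$-Lipschitz map that denoises both branches almost optimally.

Let $D^j$ be the Bayes denoiser of $\mathcal U(I_j)$. It is nondecreasing and $1$-Lipschitz, with values in $I_j$. At an endpoint of $I_j$, its displacement is the mean of a truncated half-normal variable, and so is at most $\sigma$. It follows that
$$
|D^j(s)-s|\le\operatorname{dist}(s,I_j)+\sigma\qquad(s\in\mathbb R). \tag{15}
$$

Take $G,G'$ satisfying (6). Consider points $(x^z,x^w,y)$ with $\operatorname{dist}(x^z,I_j)\le g/4$ for some $j$, which is then unique. Define
$$
F(x;y)=\begin{cases}(D^j(x^z),\,D(x^w)),& j=i(y),\ x^w\in G,\\[2pt] (D^j(x^z),\,D'(x^w)),& j\notin\{i(y),i(y)\pm1\},\ x^w\in G'.\end{cases}
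$$

Two points with different indices $j$ have $z$-coordinates at least $g/2$ apart. By (15), each of these coordinates is displaced by at most $g/2$. Hence the first component of $F$ is $3$-Lipschitz.

The second component is $K$-Lipschitz within each of the two cases. Two points from different cases are at distance at least $h$. Indeed, either their indices differ, or their inputs lie in non-adjacent cells of length $h$. By (6), the second component is therefore $(K+1)$-Lipschitz.

Thus $\operatorname{Lip}F\le\sqrt{9+(K+1)^2}\le L$. Extend $F$ by Kirszbraun's theorem and project its values onto the ball of radius $2$.

Let $N_t$ be the conditional mean of $u$ given $x_t$, $y$, $j$ and the branch. Then $F(x_t;y)=N_t$ unless the noise in $z$ exceeds $g/4$, or $x^w_t$ misses the set belonging to its branch. By the choice of $\sigma_1$, this event has probability at most $2\omega$.

For very small $\sigma$, we may instead use
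$$G=\{|D(x)-x|\le h/2\},\qquad G'=\{|D'(x)-x|\le h/2\}.$$
These sets also satisfy (6). Since $x-D(x)=\mathbb E[\sigma Z\mid x]$, and likewise for $D'$, Markov's inequality with fourth moments bounds the same event by $96d^2\sigma^4/h^4$.

Every map $F$ satisfies $\mathcal J_\nu(F)=\mathbb E|N_t-u|^2+\mathbb E|F-N_t|^2$. So (13) gives
$$
\mathbb E_\nu|\widehat D(x_t;y)-N_t|^2\le16\min\Big(2\omega,\frac{96d^2}{h^4t^2}\Big)+\tau.
$$
Let $M^{\rm e}_t$ be the conditional mean of $u$ given $(x_t,y)$ under $\nu^{\rm e}$. Conditioning on the exceptional branch and using Jensen's inequality, we obtain
$$
\mathbb E_{\nu^{\rm e}}|\widehat D(x_t;y)-M^{\rm e}_t|^2\le\frac1p\Big[16\min\Big(2\omega,\frac{96d^2}{h^4t^2}\Big)+\tau\Big]. \tag{16}
$$
For small $\varepsilon_0$ we have $h\ge\varepsilon^2/d$. The integral of (16) over $[T_1,\sigma_0^{-2}]$ is then at most
$$
\frac1p\Big(\frac{448\,d\sqrt\omega}{h^2}+\omega\Big)\le449\cdot4^r\varepsilon.
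$$

Now consider the process that follows the observation process of $\nu^{\rm e}$ until $T_1$, and (3) afterwards. By (14), it is within $\delta/4$ of the sampler. By (G), it is within $\delta/4$ of the observation process up to time $\sigma_0^{-2}$, if $\varepsilon_0$ is small. Hence
$$
\mathrm{TV}\big(\operatorname{Law}(\widehat X_\sigma,y),\nu^{\rm e}_\sigma\big)\le\delta/2\qquad\text{for all }\sigma\ge\sigma_0. \tag{17}
$$

**Step 3: The final denoising step.** Under $\nu^{\rm e}_\sigma$, the vector $x^w$ has law $\pi'_\sigma$ and is independent of $y$. By (17), it suffices to prove
$$
\nu^{\rm e}_\sigma\big(|\widehat D(x;y)-(0,D'(x^w))|>C\varepsilon\big)\le\delta/2. \tag{18}
$$
For $\sigma\le\sigma_1$, the right-hand side of (16) is at most $\varepsilon^2$, and $|M^{\rm e}_t-(0,D'(x^w))|\le a$. Chebyshev's inequality gives (18).

For $\sigma\ge\sigma_1$, let $R^2$ be the Bayes risk of $\pi$. Comparison with the map $(0,D(x^w))$ gives
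$$\mathcal J_\nu(\widehat D)\le a^2+(1-p)R^2+4p+\tau.$$
On the regular branch, $w$ is independent of $(z,y)$. Hence
$$
\mathcal J_\nu(\widehat D)\ge(1-p)\Big[R^2+\mathbb E_{\rm reg}|\widehat D(x;y)-(z,D(x^w))|^2\Big].
$$
Since $|z|,\beta\le a$ and $p,\tau\le a^2$, it follows that
$$\mathbb E_{\rm reg}|\widehat D(x;\tilde y)-(0,D(x^w))|^2\le Ca^2.$$
On this branch, $(x,\tilde y)$ has law $(\lambda\otimes\pi)_\sigma\otimes\mathcal U[0,1]$. This law is within $\eta/2+3/q\le\delta/4$ of $\nu^{\rm e}_\sigma$. Under the latter, $\mathbb E|D(x^w)-D'(x^w)|^2\le h^2$. Two applications of Chebyshev's inequality give (18).

**Step 4: A smooth deterministic solver.** The law $\nu$ has only $q$ different conditional output laws. Approximate each by a uniform law on $n$ points in the ball of radius $2$. Split each input cell into many equal subcells, and each subcell into $n$ equal pieces. Let $S$ take the corresponding $n$ values on these pieces, and then mollify. This gives smooth maps $S$, with $|S|\le2$, for which $W_r(\mu^S,\nu)$ is arbitrarily small.

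As in the proof of (2) in [1], every $L$-Lipschitz map $F$ bounded by $2$ satisfies
$$
|\mathcal J_{\mu^S}(F,\sigma)-\mathcal J_\nu(F,\sigma)|\le8(L+1)\,W_1(\mu^S,\nu).
$$
Indeed, the residual $F(u+\sigma Z;y)-u$ is bounded by $4$ and is $(L+1)$-Lipschitz in $(u,y)$. Choose $S$ with
$$W_r(\mu^S,\nu)\le\min\Big(a,\frac{\tau}{16(L+1)}\Big).$$
Then $W_r(\mu^S,\mu)\le\varepsilon$, and the exact constrained minimizer for $\mu^S$ satisfies (13). Steps 1–3 apply to it. ∎

#### 6.4.3 Two Families of Substitutes

Let $\pi$ be as in Section 5.2. For $v\sim\mathcal U[-1,1]$ and $x=v+sZ$, put
$$\varphi(x)=\mathbb E[v\mid x],\qquad V=\mathbb E\varphi(x)^2,\qquad\chi=\min(1,1/s).$$
Then $\varphi$ is odd, $|\varphi|\le1$, and
$$
0\le\varphi'\le\chi^2,\qquad|\varphi(v_0+sZ)|\le\chi(1+|Z|)\ \text{ for }|v_0|\le1,\qquad\chi^2/12\le V\le4\chi^2. \tag{19}
$$
The first bound follows from $\operatorname{Var}(v\mid x)\le\min(1,s^2)$. Together with $|\varphi|\le1$, it gives the second bound and the upper bound on $V$. The best linear predictor gives $V\ge\frac{1/9}{1/3+s^2}$, which implies the lower bound.

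**Lemma 6.9 (Removing modes).** *Let $\pi'$ be obtained from $\pi$ by setting the coordinates in a nonempty set $A$ to zero, and let $B=(\sum_{j\in A}b_j^4)^{1/4}$. For $\omega\le1/2$, the law $\pi'$ is a $(K_0,\,CB\sqrt{\log(2/\omega)},\,\omega)$-substitute for $\pi$. The constants $K_0,C$ are absolute.*

*Proof.* Let $H(x)$ be the norm of the $A$-coordinates of $D(x)$. The map $D'$ is $D$ with those coordinates removed. It is $1$-Lipschitz, and
$$|D(x)-D'(x')|\le|x-x'|+H(x).$$
Put $\rho_j=b_j\min(1,b_j/\sigma)$ and $\rho^2=\sum_{j\in A}\rho_j^2$. By (19), $\mathbb EH^2\le4\rho^2$ under both $\pi_\sigma$ and $\pi'_\sigma$. If $\sigma\ge B$, then $\rho\le B$. This proves Definition 6.4(1).

Under $\pi_\sigma$, write $x_j=b_j(2\Phi(\zeta_j)-1)+\sigma Z_j$, where $\Phi$ is the normal distribution function and $\zeta_j$ is standard Gaussian. This is $(b_j+\sigma)$-Lipschitz in $(\zeta_j,Z_j)$. The $j$-th coordinate of $D$ is $\min(1,b_j^2/\sigma^2)$-Lipschitz. Hence $H$ is $2B$-Lipschitz in the Gaussian variables. With $\Lambda=\log(2/\omega)$, we have
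$$H(x)\le2\rho+CB\sqrt\Lambda$$
with $\pi_\sigma$-probability at least $1-\omega/2$. This proves (6) when $\sigma\ge B$.

For $\sigma<B$, consider the $1$-Lipschitz function $f(x)=\rho^{-1}\sum_{j\in A}\rho_j|x_j|$. The function $s\mapsto\mathbb E|s+\sigma Z_j|$ is even and convex, with second derivative at least $c/\sigma$ on $[-\sigma,\sigma]$. Therefore
$$\mathbb E|b_jv+\sigma Z_j|-\mathbb E|\sigma Z_j|\ge c\rho_j.$$
So the means of $f$ under $\pi_\sigma$ and $\pi'_\sigma$ differ by at least $c\rho$. Under both laws, $f$ is $2B$-Lipschitz in the Gaussian variables. Outside sets of probability $\omega/2$,
$$|x-x'|\ge f(x)-f(x')\ge c\rho-CB\sqrt\Lambda.$$
Combining this with the bound on $H$ proves (6). ∎

**Lemma 6.10 (Correlations of order $k$).** *There is an absolute constant $K_1$, and for each integer $k\ge2$ there are $\vartheta\in(0,1/2]$ and $c_k>0$, such that the following holds. Take $n$ disjoint blocks of $k$ coordinates, all with $b_j=b$. Let*
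$$
\frac{d\pi'}{d\pi}(w)=\prod_{\text{blocks}}\Big(1+\vartheta\prod_{j\in\text{block}}\frac{w_j}b\Big).
$$

*(a) For every $N$ and all $n\ge n_0(k,N)$, the law $\pi'$ is a $(K_1k,\ b\,n^{1/(2k)}\log n,\ n^{-N})$-substitute for $\pi$.*

*(b) For every $\sigma$ and every coupling of $x'\sim\pi'_\sigma$ with $w\sim\pi$,*
$$\mathbb P\big(|D'_\sigma(x')-w|\ge c_kb\sqrt n\big)\ge1-2e^{-c_kn}.$$

*Proof.* Rescale so that $b=1$, and write $s$ for the rescaled noise level. Let $P(v)=v_1\cdots v_k$ and $B=n^{1/(2k)}$. Scalar functions act coordinatewise, and sums run over blocks.

*(a)* The posterior of a block under $\pi'$ has density at most $3$ with respect to its posterior under $\pi$. Its covariance is therefore at most $3s^2I$, and $D'$ is $3$-Lipschitz.

On each block, $d\pi'_s/d\pi_s=1+\vartheta P(\varphi(x))$. Tweedie's formula and $s^2\varphi'\le1$ give
$$
|D(x)-D'(x)|^2\le4\vartheta^2\sum|(\nabla P)(\varphi(x))|^2. \tag{20}
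$$
Each summand has mean $kV^{k-1}$ under $\pi_s$, and at most $3/2$ times this under $\pi'_s$. For $s\ge B$, (19) bounds the mean of (20) by $C_kns^{2-2k}\le C_kB^2$. This proves Definition 6.4(1) for large $n$.

Put $\rho=\vartheta\sqrt n\,V^{(k-1)/2}$. By (19), every moment of $\varphi(x)/\sqrt V$ is bounded uniformly in $s$. A centered sum of $n$ independent variables with bounded $2l$-th moments has $2l$-th moment $O(n^l)$. Markov's inequality thus shows that the sum in (20) is at most $2nkV^{k-1}$ with $\pi_s$-probability $1-O_{k,N}(n^{-N-1})$. For such $x$ and every $x'$,
$$
|D(x)-D'(x')|\le3|x-x'|+3\sqrt k\,\rho. \tag{21}
$$

It remains to bound $\rho$. Let $\psi$ be $\varphi/\sqrt V$ clipped to $[-A_k,A_k]$. By the uniform fourth moment bound, we can choose $A_k$ so that $\mathbb E\varphi\psi\ge(1-1/k)\sqrt V$ for all $s$. The function $\psi$ is odd, and
$$\mathbb E\psi^2\le1,\qquad\operatorname{Lip}\psi\le\chi^2/\sqrt V\le12\sqrt V.$$
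The statistic $f(x)=\sum P(\psi(x))$ has mean zero under $\pi_s$. Its mean under $\pi'_s$ is
$$n\vartheta(\mathbb E\varphi\psi)^k\ge n\vartheta V^{k/2}/4.$$
By Hoeffding's inequality, outside sets of probability $O_{k,N}(n^{-N-1})$, the statistic $f$ is within $E:=C_{k,N}\sqrt{n\log n}$ of its mean under either law. Outside another such set, $\sum|(\nabla P)(\psi(x))|^2\le2nk$ under $\pi_s$. Let $G,G'$ be the sets on which all the respective bounds hold. There are two cases.

If $n\vartheta V^{k/2}\le16E$, then
$$
\rho=(\vartheta\sqrt n)^{1/k}\big(\vartheta\sqrt n\,V^{k/2}\big)^{(k-1)/k}\le C_{k,N}B\sqrt{\log n}.
$$
For large $n$, (21) gives (6) with $h=B\log n$.

Otherwise, let $x\in G$ and $x'\in G'$, and put $\zeta=|\psi(x)-\psi(x')|$ on the block coordinates. Taylor's formula for $P$ on $[-A_k,A_k]^k$ gives
$$
n\vartheta V^{k/2}/8\le f(x')-f(x)\le\sqrt{2nk}\,\zeta+C_k\zeta^2.
$$
Here $C_k$ does not depend on $\vartheta$, and we fix $\vartheta=\min(1/2,1/C_k)$. Since $V\le1$, the inequality forces $\zeta\ge\vartheta\sqrt n\,V^{k/2}/(16\sqrt{2k})$. Hence
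$$|x-x'|\ge\frac{\zeta}{12\sqrt V}\ge\frac{\rho}{192\sqrt{2k}}.$$
Now (21) gives (6) with constant $3+815k$.

*(b)* The function $Q(v)=k|v|^2-P(v)$ is convex on $[-1,1]^k$. On a block, $\mathbb E_{\pi'}Q=\mathbb E_\pi Q-\vartheta3^{-k}$. By Jensen's inequality, the mean of $Q$ on a block of $D'_\sigma(x')$ is at most this value. The blocks of $D'_\sigma(x')$ are independent, as are those of $w$. Applying Hoeffding's inequality to each vector separately gives
$$\sum Q(w)-\sum Q(D'_\sigma(x'))\ge n\vartheta3^{-k}/2$$
with probability at least $1-2e^{-c_kn}$. Finally, $\sum Q$ is $C_k\sqrt n$-Lipschitz on the cube. ∎

#### 6.4.4 Proofs for Sections 6.2 and 6.3

Take $L_0=\max(K_0,K_1)+3$. In all applications below, $\log(d/\varepsilon)\asymp\log(1/\varepsilon)$. For small $\varepsilon$, Theorem 6.5 then has two consequences.

**(I)** Suppose that $L\ge L_0$ and $(\sum_{j\in A}b_j^4)^{1/4}\le c'\varepsilon/\log(1/\varepsilon)$, with $c'$ small. By Lemma 6.9 and (7), some solver with $W_r(\mu^S,\mu)\le\varepsilon$ has the following property. For each $\sigma\ge\sigma_0$, with probability at least $1-\delta$, the coordinate $z$ and the $A$-coordinates of $\widehat u_\sigma$ have total norm at most $C\varepsilon$.

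**(II)** Suppose that $L\ge L_0k$, that $n$ is at least a fixed positive power of $1/\varepsilon$, and that $b\,n^{1/(2k)}=O(\varepsilon/\log^2(1/\varepsilon))$. Lemma 6.10(a), with $N$ large, supplies the required substitute. Apply Theorem 6.5 with $(1-\delta)/2$ in place of $\delta$. By Lemma 6.10(b), under any coupling with the limit, the output error is at least $c_kb\sqrt n-C\varepsilon$ with probability at least $(1+\delta)/2-o(1)>\delta$. Hence
$$\mathcal E_\delta(\sigma)\ge c_kb\sqrt n-C\varepsilon\qquad(\sigma\ge\sigma_0).$$

*Proof of Proposition 6.6.* Part (a) is Theorem 6.2 with $m=1$ and $R(\sigma)\le\sigma\sqrt d$. For (b), apply (I) with $A=\{1,\dots,d\}$ and $\varepsilon=Cd^{-1/4}\log d$. For (c), apply (II) with $n=\lfloor d/k\rfloor$ and $\varepsilon=d^{-1/2+1/(2k)}\log^2d$. ∎

*Proof of Proposition 6.7.* *(a)* Estimating each coordinate either by zero or by its noisy value gives
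$$R(\sigma)^2\le\sum_j\min(b_j^2,\sigma^2)\le C\sigma^{4/11}.$$
Apply Proposition 6.3 with $\sigma=\varepsilon^{11(2L-1)/(22L-20)}\le\varepsilon$. For this choice,
$$\sigma^{2/11}=\varepsilon(\varepsilon/\sigma)^{2(L-1)}=\varepsilon^{(2L-1)/(11L-10)}.$$

*(b)* Choose a dyadic wavenumber
$$\kappa\asymp\big(\varepsilon/\log^2(1/\varepsilon)\big)^{-6k/(11k-9)}.$$
Since $6k/(11k-9)\le12/13$ and $\varepsilon\ge\Delta$, this shell exists for small $\Delta$. It contains $n=\lfloor7\kappa^3/k\rfloor$ blocks, and
$$
b\,n^{1/(2k)}\asymp\kappa^{-11/6+3/(2k)}\asymp\varepsilon/\log^2(1/\varepsilon).
$$
Thus (II) applies. It gives the claim, because
$$b\sqrt n\asymp\kappa^{-1/3}\ge c\,\varepsilon^{2k/(11k-9)}/\log(1/\varepsilon)\gg\varepsilon.$$

*(c)* Let $A$ consist of the shells with $\kappa\ge\kappa_*$. We have $\kappa_*\ll1/\Delta$, and
$$\Big(\sum_{j\in A}b_j^4\Big)^{1/4}\asymp\kappa_*^{-13/12}=o\big(\varepsilon/\log(1/\varepsilon)\big).$$
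Apply (I). The mean energy of the limit in these shells is $\frac13\sum_{j\in A}b_j^2\asymp\kappa_*^{-2/3}$. ∎

## References

[1] R. Molinaro, S. Lanthaler, B. Raonić, T. Rohner, V. Armegioiu, S. Simonis, D. Grund, Y. Ramic, Z. Y. Wan, F. Sha, S. Mishra and L. Zepeda-Núñez. Generative AI for fast and accurate statistical computation of fluids. arXiv:2409.18359.

[2] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim and A. R. Zhang. Sampling is as easy as learning the score: theory for diffusion models with minimal data assumptions. arXiv:2209.11215.

[3] D. Kwon, Y. Fan and K. Lee. Score-based generative modeling secretly minimizes the Wasserstein distance. arXiv:2212.06359.

[4] E. Beyler and F. Bach. Convergence of deterministic and stochastic diffusion-model samplers: a simple analysis in Wasserstein distance. arXiv:2508.03210.

[5] G. Giapitzakis, A. Moitra, A. Risteski and D. Rohatgi. Error accumulation in reverse diffusion with an imperfect score: beyond path-space analyses. arXiv:2611.23617.

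[6] V. Armegioiu. Statistical error bounds for generative solvers of chaotic PDEs: Wasserstein stability, generalization, and turbulence. arXiv:2602.18794.

[7] W. Luo, N. K. Chada, S. Zhang and L. Yu. Robustness of diffusion models under distribution shift. arXiv:2609.27546.

[8] A. Montanari and V. Vu. Computational bottlenecks for denoising diffusions. arXiv:2503.08028.

[9] Y. Zhou. Score accuracy along the forward diffusion does not certify numerical stability in diffusion sampling. arXiv:2607.08757.

[10] S.-Y. Chou, P.-Y. Chen and T.-Y. Ho. How to backdoor diffusion models? CVPR, 2023.

[11] S. Ross and J. A. Bagnell. Efficient reductions for imitation learning. AISTATS, 2010.

[12] A. R. Asadi, E. Abbe and S. Verdú. Chaining mutual information and tightening generalization bounds. NeurIPS, 2018.

[13] H.-B. Chen and J. Niles-Weed. Asymptotics of smoothed Wasserstein distances. *Potential Analysis* 56, 2022.

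[14] A. Montanari. Sampling, diffusions, and stochastic localization. arXiv:2305.10690.

[15] R. S. Liptser and A. N. Shiryaev. *Statistics of Random Processes I*, Chapters 6–7. Springer, 2001.

[16] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis* 22, 1976.
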